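\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\HH}{\mathbb H}
\newcommand{\Len}{\mathscr L}
\newcommand{\M}{\mathsf M}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Im}{\operatorname{Im}}

\title{A central limit theorem for length-constrained\\ generalized empirical principal curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^d$, and let $f$ minimize
$$\Delta(\gamma)=E\Big[\min_t V(|X-\gamma(t)|)\Big]$$
among all curves of length at most $L$. Here $V(r)=r^2$, or $V$ is a smooth robust loss. Let $\hat f_n$ minimize the same criterion for the empirical distribution of $n$ observations. Only the length is constrained, so competing curves need be neither smooth nor simple.

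We prove that if $f$ is unique, has positive reach and is non-degenerate, then $\sqrt n(\hat f_n-f)$ converges in the Sobolev space $H^1$ to an explicit Gaussian process. The Hausdorff error is therefore of order $n^{-1/2}$ in every dimension, the excess risk is of order $n^{-1}$, and the bootstrap gives asymptotically exact confidence tubes. Curves may be open or closed, and $X$ may be unbounded. We verify the assumptions for the model $X=g(U)+\sigma\e$, with $g$ a closed curve and $\sigma$ small but fixed, and for elongated Gaussian distributions.
\end{abstract}

\section{Introduction}

\subsection{Preliminary picture of the limit theorem}

Consider observations
\begin{equation}\label{eq:model}
X_i=g(U_i)+\sigma\e_i,\qquad i=1,\dots,n,
\end{equation}
scattered around an unknown curve $g$. Delattre and Fischer \cite{DF19} showed that generalized empirical principal curves, with a suitably selected length, converge to the image of $g$ when the noise tends to $0$. Their argument is based on compactness, and does not say how much a fitted curve varies from one sample to another.

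We answer this question without letting the noise vanish. The target is then the principal curve $f$ of the distribution of the observations. Although it is fitted over an infinite-dimensional class, the empirical curve behaves to first order like a sample mean:
$$\hat f_n=f+n^{-1/2}H^{-1}G_n+o_P(n^{-1/2}).$$
Here $G_n$ is the empirical process of the residuals, each placed at its projection index, and $H$ is the second variation of the problem. The expansion holds in a norm which controls the curve uniformly and its tangent in $L^2$.

\subsection{Related work}

Hastie and Stuetzle \cite{HS} defined principal curves by self-consistency. Duchamp and Stuetzle \cite{DS} computed the second variation of the mean squared distance in the plane, and found that such curves are saddle points. K\'egl, Krzy\.zak, Linder and Zeger \cite{KKLZ} obtained minimizers by bounding the length, and general losses $V$ were introduced in \cite{DF19}. Minimizers have finite total curvature and satisfy an Euler--Lagrange equation \cite{LS,DF20}, but they may have corners \cite{Sl,LS}. Kirov and Slep\v cev \cite{KS} studied linear stability under a length penalty. Condition (N1) below is the general form of their threshold for overfitting.

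Statistical results have concerned the excess risk or consistency. The rate $n^{-1/3}$ for the excess risk of polygonal lines is proved in \cite{KKLZ}, and oracle inequalities for the choice of parameters in \cite{BF}. Consistency of the curve itself is established in \cite{DF19} and, in metric spaces, in \cite{W}. Limit laws are available for a different object, the ridge of a kernel density estimator \cite{CGW,QP}, at bandwidth-dependent rates slower than $n^{-1/2}$. See \cite{QY} for ridges under small Gaussian noise. To our knowledge, neither a limit law nor a confidence region was known for length-constrained principal curves.

The closest result is Pollard's central limit theorem for $k$-means \cite{Po}, where the unknown is a finite set of points. We follow its general plan. The integral over the medial axis in our second variation corresponds to Pollard's integrals over the faces of the Voronoi cells.

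\subsection{Principal curves as minimizers over a Hilbert ball}

A curve has length at most $L$ if and only if its constant-speed parametrization satisfies $\int|\gamma'|^2\le L^2$. This familiar remark (see \cite{SMSW}) places the problem in the Hilbert space $H^1$.

The difficulty is that Taylor's formula does not describe $\Delta$ to second order in that space. A perturbation which is small in $H^1$ may have loops and arbitrarily large curvature, and it can make the projection of any observation jump. We bound the total gain due to these changes of projection by integrating along lines, in the spirit of the Cauchy--Crofton formula used in \cite{DF19}. The bound is one-sided, but it has the exact constant, and this is enough to identify the limit.

\subsection{Organization of the paper}

Section \ref{s:def} gives the setting, and Section \ref{s:main} the results. The second-order analysis of the criterion is carried out in Section \ref{s:exp}, and the limit theorem is proved in Section \ref{s:proof}. The Appendix verifies the assumptions in two models.

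\section{Definitions and notation}\label{s:def}

\subsection{Notation}

Let $d\ge2$ and $\omega(x)=1+|x|$. We write $d_H$ for the Hausdorff distance and $\mathcal H^{k}$ for the $k$-dimensional Hausdorff measure. Positive constants $c,C$ may change from line to line.

The parameter set $\II$ is $[0,1]$ (\emph{open case}) or $\R/\mathbb Z$ (\emph{closed case}). A curve is a continuous map $\gamma:\II\to\R^d$, and $\Len(\gamma)$ is its length. Let $\HH=H^1(\II,\R^d)$, with norm $\|u\|^2=\|u\|_2^2+\|u'\|_2^2$. We have $|u(t)-u(s)|\le\|u\||t-s|^{1/2}$, and weak convergence in $\HH$ implies uniform convergence. The uncentered Hardy--Littlewood maximal function of $|k|$ is denoted by $\M k$. It satisfies $\|\M k\|_2\le C\|k\|_2$.

\subsection{Description of the model}

Let $X,X_1,X_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical measure. The loss is $V(r)=\Phi(r^2)$, where $\Phi$ is $C^2$ on $[0,\infty)$, $\Phi(0)=0$, $\Phi'>0$, and $\Phi',\Phi''$ are bounded. Examples are $r^2$, $\sqrt{1+r^2}-1$ and $r^2/(1+r^2)$. Set
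$$\Delta(\gamma)=E\,V(d(X,\Im\gamma)),\qquad \Delta_n(\gamma)=\frac1n\sum_{i=1}^nV(d(X_i,\Im\gamma)).$$
Fix $L>0$. A principal curve is a constant-speed minimizer of $\Delta$ under the constraint $\Len(\gamma)\le L$. For existence, see \cite[Lemma 1.1]{DF19}. We assume the following.

\begin{itemize}
\item[(A1)] $P$ has a continuous density $p\le C\omega^{-d-3}$.
\item[(A2)] The principal curve $f$ is unique up to orientation, and up to the choice of origin in the closed case. It is injective, it has length $L$, and $f'$ is Lipschitz.
\end{itemize}

Let $\hat f_n$ be any measurable constant-speed minimizer of $\Delta_n$ under the same constraint. To compare it with $f$, we choose its orientation and origin so as to minimize $\|\hat f_n-f\|_2$. In the closed case, this gives $\int\ip{\hat f_n-f}{f'}=0$.

Let $T=T(x)$ be a measurable minimizer of $D(x,t)=|x-f(t)|^2$. It is unique for almost every $x$. Put
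$$Y=x-f(T),\qquad \psi=\Phi'(|Y|^2),\qquad q=\psi p.$$
Inside an expectation, these functions are evaluated at $X$. The function $q$ is continuous and $q\le C\omega^{-d-3}$. For $u\in\HH$, let $W_u(x,t)=2\ip{x-f(t)}{u(t)}-|u(t)|^2$ and
$$R_u(x)=\max_t\big\{W_u(x,t)-W_u(x,T)-D(x,t)+D(x,T)\big\}\ge0.$$
The maximum is attained at the projection index $T_u$ of $x$ on $f+u$, and
\begin{equation}\label{eq:id}
d(x,\Im(f+u))^2=|Y|^2-2\ip Y{u(T)}+|u(T)|^2-R_u(x).
\end{equation}
Thus $R_u$ is the gain obtained by updating the projection. Finally, set
$$\varrho_u(x)=V(d(x,\Im(f+u)))-V(|Y|)+2\psi\ip Y{u(T)}.$$

\begin{lem}\label{l:first}
If $\|u\|,\|\tilde u\|\le1$, then $|\varrho_u-\varrho_{\tilde u}|\le C\omega\|u-\tilde u\|_\infty$. For $r\le1$, the function $e_r=r^{-1}\sup_{\|u\|\le r}(|\varrho_u|+R_u)$ is at most $C\omega$, and it tends to $0$ almost everywhere as $r\to0$.
\end{lem}

\begin{proof}
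The first bound holds because $\Phi'$ is bounded and $d(x,\Im\gamma)$ is $1$-Lipschitz in $\gamma$. Next, $R_u\le C\omega\|u\||T_u-T|^{1/2}$, and $T_u\to T$ as $\|u\|\to0$ wherever $T$ is unique. The rest follows from \eqref{eq:id}.
\end{proof}

So $\Delta$ is differentiable at $f$ in $\HH$. Since $f$ minimizes it on $\{\int|\gamma'|^2\le L^2\}$, there is a multiplier $\lambda\ge0$ such that, as in \cite{DF20},
\begin{equation}\label{eq:EL}
E[\psi\ip Y{u(T)}]=\lambda\int\ip{f'}{u'},\qquad u\in\HH.
\end{equation}

\subsection{Second variation}

The fiber of $f$ at $t$ is
$$K_t=\{y\perp f'(t):\ d(f(t)+y,\Im f)=|y|\}.$$
Let $\Sigma$ be the set of points $x$ having exactly two nearest points $f(s_x),f(t_x)$ on the curve. For $v\in\HH$, let $w_v(x,t)=\ip{x-f(t)}{v(t)}$, and define $Q=Q_1+Q_2$ by
\begin{align*}
Q_1(v)&=\frac1L\int_\II\int_{K_t}\big(\ip y{v'(t)}-\ip{f'(t)}{v(t)}\big)^2q(f(t)+y)\,dy\,dt,\\
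Q_2(v)&=\int_\Sigma\frac{(w_v(x,t_x)-w_v(x,s_x))^2}{|f(t_x)-f(s_x)|}\,q(x)\,d\mathcal H^{d-1}(x).
\end{align*}
Proposition \ref{p:exp} shows that $Q$ is a bounded quadratic form. The second variation is
$$H(v)=\lambda\int|v'|^2+E\big[\psi|v(T)|^2+2\Phi''(|Y|^2)\ip Y{v(T)}^2\big]-Q(v).$$
Let $\HH_0$ be the space of $v\in\HH$ such that $\int\ip{f'}{v'}=0$ and, in the closed case, $\int\ip{f'}v=0$. In the open case, define for $a\in\R^d$
$$h_0(a)=2E[\psi\ip Y{f'(0)+a}_+;\,T=0],\qquad h_1(a)=2E[\psi\ip{-Y}{f'(1)+a}_+;\,T=1],$$
and $h=h_0\vee h_1$. In the closed case, $h=0$. We call $f$ \emph{non-degenerate} if the following conditions hold.

\begin{itemize}
\item[(N1)] For every $t$, the matrix $A(t)=L^{-1}\int_{K_t}yy^\top q(f(t)+y)\,dy$ has operator norm less than $\lambda$. In particular, $\lambda>0$.
\item[(N2)] $H(v)>0$ for every nonzero $v\in\HH_0$.
\item[(N3)] $h(a)<\lambda|a|^2$ for every $a\neq0$.
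\end{itemize}

\section{Main results}\label{s:main}

Define a random linear form on $\HH$ by
$$G_n(v)=\sqrt n\,(P_n-P)\big[\psi\ip Y{v(T)}\big].$$
The form $v\mapsto\psi\ip Y{v(T)}$ has norm at most $C\omega(x)$, which is square integrable. By the central limit theorem in Hilbert spaces, $G_n$ converges in distribution in the dual of $\HH$ to a centered Gaussian form $G$, with $\operatorname{Var}G(v)=\operatorname{Var}(\psi\ip Y{v(T)})$.

Let $v^\perp(t)$ be the component of $v(t)$ orthogonal to $f'(t)$. Set $N(v)=\|v^\perp\|_\infty$ in the closed case, and $N(v)=\|v^\perp\|_\infty\vee|v(0)|\vee|v(1)|$ in the open case.

\begin{theo}\label{t:clt}
Assume (A1), (A2), and that $f$ is non-degenerate. Then $H$ is coercive on $\HH_0$. For a continuous linear form $\Gamma$, let $H^{-1}\Gamma$ be the minimizer of $H-2\Gamma$ on $\HH_0$, and let $Z=H^{-1}G$.
\begin{enumerate}
\item[(i)] $\|\sqrt n(\hat f_n-f)-H^{-1}G_n\|\to0$ in probability. Hence $\sqrt n(\hat f_n-f)$ converges in distribution in $\HH$ to the centered Gaussian process $Z$.
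\item[(ii)] In distribution,
$$\sqrt n\,d_H(\Im\hat f_n,\Im f)\to N(Z),\qquad n(\Delta(\hat f_n)-\Delta(f))\to H(Z).$$
\item[(iii)] Let $f_n^*$ be an empirical principal curve of $n$ independent draws from $P_n$, with the same length bound. For $\alpha\in(0,1)$, let $\hat c_n$ be the $(1-\alpha)$-quantile of $d_H(\Im f_n^*,\Im\hat f_n)$ given the data. Then
$$\mathbb P\big(d_H(\Im\hat f_n,\Im f)\le\hat c_n\big)\to1-\alpha.$$
\end{enumerate}
\end{theo}

The assumptions concern $f$, which is defined implicitly. The second theorem derives all of them from conditions on the law of the data.

\begin{theo}\label{t:models}
Let $V(r)=r^2$. The assumptions of Theorem \ref{t:clt} hold in the following situations.
\begin{enumerate}
\item[(a)] Closed case. Let $X=g(U)+\sigma\e$, where $g$ is an injective closed $C^2$ curve with constant speed. Assume that $U$ has a density bounded above and away from $0$, and that $\e$ is independent of $U$, with a continuous density bounded by $Ce^{-|x|}$. There is $L_0<\Len(g)$ such that, for each $L\in(L_0,\Len(g))$, the assumptions hold for all small enough $\sigma>0$. Moreover,
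$$d_H(\Im f,\Im g)\le C(\Len(g)-L)^{2/3}.$$
\item[(b)] Open case. Let $X\sim\mathcal N(0,\operatorname{diag}(1,\sigma^2,\dots,\sigma^2))$. For each $L>0$, the assumptions hold for all small enough $\sigma>0$, and $f$ is the centered segment of length $L$ on the first axis.
\end{enumerate}
\end{theo}

We first comment on the hypotheses. Conditions (N1), (N2) and (N3) play the roles of the Legendre, Jacobi and Weierstrass conditions in the calculus of variations. Condition (N1) says that small rapid oscillations cost more in length than they gain in fit. Condition (N2) is Pollard's positive definiteness assumption; the inequality $H\ge0$ on $\HH_0$ is automatic by minimality. Condition (N3) rules out a profitable small hook at an endpoint. It is empty for closed curves, and no such condition is needed at interior points.

The limit solves a linear equation driven by white noise. In case (b), use arc length on $[-b,b]$, with $b=L/2$. Let $\varphi$ be the standard normal density, $m=\int_b^\infty\varphi$ and $\mu=\int_b^\infty(z-b)\varphi(z)\,dz$. Each coordinate of $Z$ orthogonal to the axis is the weak solution of
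$$-\big((\mu-\sigma^2\varphi)Z'\big)'+\varphi Z=\sigma\sqrt\varphi\,\dot B,\qquad \big(\pm(\mu-\sigma^2\varphi)Z'+mZ\big)(\pm b)=\sigma\sqrt m\,N_\pm,$$
where the white noise $\dot B$ and the standard normal variables $N_\pm$ are independent.

The results apply to global minimizers and to a fixed distribution. The confidence tube covers $f$, which at a fixed noise level generally differs from the curve $g$ in \eqref{eq:model}. Principal curves with corners or multiple points are not treated.

\section{Second-order expansion of the criterion}\label{s:exp}

Assumptions (A1) and (A2) are in force, and $r_n$ denotes any positive sequence tending to $0$.

\begin{pro}\label{p:exp}
\begin{enumerate}
\item[(a)] If $\|u\|_\infty\le1$, then $\int R_u\,\omega^{-d-3}\le C\|u\|^2$. The constant depends only on $d$ and on bounds for $\|f\|_\infty$ and for the Lipschitz constants of $f$, $f'$ and $f^{-1}$.
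\item[(b)] We have $Q(v)\le C\|v\|^2$. If $v_n\to v$ in $\HH$, then $r_n^{-2}\int R_{r_nv_n}q\to Q(v)$.
\item[(c)] Under (N1) and (N3), there is $c_0>0$ such that, if $v_n\to v$ weakly in $\HH$,
$$\limsup_n\Big\{r_n^{-2}\int R_{r_nv_n}q-(\lambda-c_0)\|v_n'-v'\|_2^2\Big\}\le Q(v).$$
\end{enumerate}
\end{pro}

We treat long and short moves of the projection index separately. The next two lemmas use only the continuity of $q$ and the bound $0\le q\le C\omega^{-d-3}$.

\subsection{Long moves}

The function $(|x|^2-d(x,\Im f)^2)/2$ is convex, and its subdifferential at $x$ contains the nearest points of $x$. The set where the subdifferential of a convex function has dimension at least $k$ is countably $\mathcal H^{d-k}$-rectifiable \cite{AAC}. Three points of a sphere are never collinear. Hence $\Sigma$ is $\sigma$-finite for $\mathcal H^{d-1}$, and the points with three or more nearest points form an $\mathcal H^{d-1}$-null set.

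Fix a small $\theta>0$, and divide $\II$ into intervals with lengths between $\theta^4/8$ and $\theta^4/2$. Choose the division points outside the countable set of $t$ for which $\mathcal H^{d-1}\{x\in\Sigma:t\in\{s_x,t_x\}\}>0$.

\begin{lem}\label{l:far}
Let $I,I'$ be two of these intervals, with disjoint closures, and let $E_u=\{T\in I,\ T_u\in I'\}$. If $\|u\|_\infty\le c_\theta$, then $\int_{E_u}R_uq\le C_\theta\|u\|_\infty^2$. If $u_n=r_nv_n$ and $v_n\to v$ uniformly, then
$$r_n^{-2}\int_{E_{u_n}}R_{u_n}q\to\int\frac{(w_v(x,t)-w_v(x,s))_+^2}{|f(t)-f(s)|}\,q(x)\,d\mathcal H^{d-1}(x),$$
where the integral is over those $x\in\Sigma$ whose two indices are $s\in I$ and $t\in I'$.
\end{lem}

\begin{proof}
There is a unit vector $e$ with $\ip{f(t)-f(s)}e\ge c_\theta$ on $\bar I\times\bar I'$. Indeed, if both intervals lie in an arc on which the tangent turns by less than $\pi/4$, take a tangent direction. Otherwise the distance between their images is bounded below independently of $\theta$, and we take the direction of a chord.

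On a line $y+\R e$, with $y\perp e$, the function $k=\min_{\bar I'}D-\min_{\bar I}D$ decreases at rate at least $2c_\theta$. Let $x_0$ be its zero. On $E_u$, both $k$ and $R_u$ lie between $0$ and $C\omega\|u\|_\infty$. So $|x-x_0|\le C_\theta\,\omega(x_0)\|u\|_\infty$ there, and the integral along the line is at most $C_\theta\|u\|_\infty^2\omega(y)^{-d-1}$. This proves the bound, and allows us to take the limit line by line.

If $x_0$ has no nearest point in $f(\bar I)$, the line contributes nothing for large $n$. For almost every other line, $x_0$ has exactly two indices $s\in I$ and $t\in I'$, and they are not division points. Let $x=x_0-r_n\xi e$ with $\xi>0$. The minimum of $D-W_{u_n}$ over $\bar I$ is $D(x,s)-2r_nw_v(x_0,s)+o(r_n)$, the same holds for $\bar I'$ and $t$, and the other parameters do not compete. Therefore
$$r_n^{-1}R_{u_n}(x)\mathbf 1_{E_{u_n}}(x)\to2\big(w_v(x_0,t)-w_v(x_0,s)-\xi\ip{f(t)-f(s)}e\big)_+.$$
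The integral of the limit over $\xi>0$ is $(w_v(x_0,t)-w_v(x_0,s))_+^2/\ip{f(t)-f(s)}e$. Finally, $\{k=0\}$ is a Lipschitz graph over $e^\perp$, with normal direction $f(t)-f(s)$ at $x_0$. Thus $dy=\ip{f(t)-f(s)}e\,|f(t)-f(s)|^{-1}d\mathcal H^{d-1}$.
\end{proof}

\subsection{Short moves}

Let $C_1$ be a large constant. For $z\in\II$ and $y\perp f'(z)$, let $q_\theta(z,y)$ be the supremum of $q(x)$ over the points $x$ which satisfy $|x-f(z)-y|\le C_1\theta\omega(y)$ and have a nearest point $f(s)$ with $|s-z|\le\theta$. An empty supremum is $0$. For small $\theta$, $q_\theta(z,y)\le C\omega(y)^{-d-3}$. Since limits of nearest points are nearest points,
\begin{equation}\label{eq:usc}
\limsup q_\theta(z',y')\le q(f(z)+y)\mathbf 1_{K_z}(y)\qquad\text{as }(\theta,z',y')\to(0,z,y).
\end{equation}
For $a_0,a\in\R^d$, set
$$B_\theta(z;a_0,a)=\frac1L\int_{f'(z)^\perp}\big(\ip ya-\ip{f'(z)}{a_0}\big)^2q_\theta(z,y)\,dy.$$
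The next lemma is the key estimate. Note that $u'$ is not assumed to be small pointwise.

\begin{lem}\label{l:near}
For small $\theta$ and $\|u\|_\infty\le\theta^3$,
$$\int_{\{|T_u-T|\le\theta^4\}}R_uq\le(1+\theta)\Big[\int_{\{|u'|\le\theta\}}B_\theta(z;u,u')\,dz+\int_{\{|u'|>\theta\}}h(u')\,dz\Big]+C\theta\|u\|^2,$$
with $C$ independent of $\theta$.
\end{lem}

\begin{proof}
Consider a window $J=\{t\in\II:|t-t_0|\le\theta^3\}$, and its enlargement $J^*$ of radius $\theta^3+\theta^4$. Let $e$ be the unit tangent at a point of $J^*$, and $\zeta(t)=\ip{f(t)}e$. Then $\zeta'\ge L/2$ on $J^*$.

On a line $x=x_0+\xi e$, we have $D(x,t)=D(x_0,t)-2\xi\zeta(t)$ up to a term independent of $t$. View $D(x_0,\cdot)$ on $J^*$ as a function of $\zeta$, and let $2\xi_z$ be the slope at $\zeta(z)$ of its greatest convex minorant. Suppose that $T=T(x)\in J$. Then the minorant touches the function at $T$, and $2\xi$ is a subgradient there. Hence $\xi_z\ge\xi$ for $z>T$, $\xi_z\le\xi$ for $z<T$, and
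$$D(x,t)-D(x,T)\ge\int_{[T\wedge t,\,T\vee t]}2|\xi_z-\xi|\,\zeta'(z)\,dz,\qquad t\in J^*.$$
If also $|T_u-T|\le\theta^4$, it follows that $R_u(x)\le\int_{J^*}\Psi(x,z)\,dz$, where
\begin{align*}
\Psi(x,z)&=\big(\operatorname{sgn}(z-T)\,\partial_zW_u(x,z)-2\zeta'(z)|\xi_z-\xi|\big)_+,\\
\partial_zW_u(x,z)&=2\ip{x-f(z)-u(z)}{u'(z)}-2\ip{f'(z)}{u(z)}.
\end{align*}

Fix $z\in J^*$, and write $u,u'$ for their values at $z$. We bound $\int_{\{T\in J\}}\Psi(x,z)q(x)\,dx$. The difference $\xi_z-\xi$ does not depend on the base point of the line, so we take $x_0=f(z)+y$ with $y\perp f'(z)$. Then $dx=L^{-1}\zeta'(z)\,dy\,d\xi$. Moreover $|\partial_tD(x_0,t)|\le C\theta^3\omega(y)$ on $J^*$, so that $|\xi_z|\le C\theta^3\omega(y)$.

\emph{Case $|u'|\le\theta$.} If $\Psi>0$, then $|\xi|\le C\theta\omega(y)$. Thus $q(x)\le q_\theta(z,y)$, and
$$\partial_zW_u=2\beta+O(\theta\omega(y)|u'|),\qquad\text{where }\beta=\ip y{u'}-\ip{f'(z)}u.$$
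Now $\operatorname{sgn}(z-T)=\operatorname{sgn}(\xi_z-\xi)$ for $\xi\ne\xi_z$, and
$$\int_\R\big(2\beta\operatorname{sgn}(\xi_z-\xi)-2\zeta'(z)|\xi_z-\xi|\big)_+d\xi=\frac{\beta^2}{\zeta'(z)}.$$
The error term adds at most $C\theta\omega(y)^2(|u|^2+|u'|^2)$ to this integral. Integration over $y$ gives the bound $B_\theta(z;u,u')+C\theta(|u|^2+|u'|^2)$.

\emph{Case $|u'|>\theta$.} If $T$ is not an endpoint, then $Y\perp f'(T)$, whence $|\xi|\le C\theta^3\omega(y)$. Since $\Psi\le C\omega(x)|u'|$, these points contribute at most $C\theta^3|u'|$. If $T=0$, then
$$-\zeta'(z)|\xi_z-\xi|=\ip{x-f(z)}{f'(z)}+O(\theta^3\omega(x)),$$
so that $\Psi\le2\ip Y{f'(0)+u'}_++C\theta^3\omega(x)(1+|u'|)$. The case $T=1$ is symmetric, and $J$ contains at most one endpoint. As $\theta^3(1+|u'|)\le2\theta|u'|^2$, we obtain the bound $h(u')+C\theta|u'|^2$.

It remains to integrate over the center $t_0$, which ranges over $\R$ in the open case and over $\II$ in the closed case. A given $T$ belongs to $J$ for a set of centers of measure $2\theta^3$. A given $z$ belongs to $J^*$ for a set of centers of measure $2\theta^3(1+\theta)$.
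\end{proof}

\subsection{Proof of Proposition \ref{p:exp}}

Let $\alpha_\theta=\sup_{z,\,|a|=1}B_\theta(z;0,a)$ and $\alpha_*=\sup_{a\ne0}h(a)/|a|^2$. By \eqref{eq:usc}, compactness and Fatou's lemma, (N1) implies $\limsup_{\theta\to0}\alpha_\theta<\lambda$.

On $\{T=0\}$, write $Y=y-\xi f'(0)/L$, with $y\perp f'(0)$ and $\xi\ge0$. Then
$$\ip Y{f'(0)+a}=\ip ya-\xi(L+O(|a|)).$$
Integrating over $\xi$, and doing the same at the other end, gives $h(a)\le(1+C\theta)\alpha_\theta|a|^2$ for $|a|\le\theta$. Also, $h$ is continuous and grows at most linearly. Hence $\alpha_*<\infty$, and $\alpha_*<\lambda$ under (N1) and (N3).

\emph{Proof of (a).} Apply the two lemmas with a fixed $\theta$ and with $\omega^{-d-3}$ in place of $q$. This covers small $\|u\|_\infty$. For the other values, use $R_u\le C\omega\|u\|_\infty$. All the constants involved have the stated dependence.

\emph{Upper bound.} Let $v_n\to v$ weakly, $u_n=r_nv_n$ and $k_n=v_n'-v'$. Call a move short if $T$ and $T_{u_n}$ lie in the same interval of the partition or in adjacent ones, and long otherwise. By Lemma \ref{l:far}, summed over ordered pairs, the contribution of long moves to $r_n^{-2}\int R_{u_n}q$ has a limit $Q_{2,\theta}(v)\le Q_2(v)$. Moreover, $Q_{2,\theta}(v)\to Q_2(v)$ as $\theta\to0$.

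For short moves, let $O_n=\{|u_n'|\le\theta\}$. Its complement has measure tending to $0$, so $k_n\mathbf 1_{O_n}\to0$ weakly in $L^2$. The quadratic form $B_\theta$ is nonnegative and has bounded coefficients. Expanding it, we get
\begin{align*}
\int_{O_n}B_\theta(z;v_n,v_n')&\le\int B_\theta(z;v,v')+\alpha_\theta\int_{O_n}|k_n|^2+o(1),\\
r_n^{-2}\int_{O_n^c}h(u_n')&\le\alpha_*\int_{O_n^c}|k_n|^2+o(1).
\end{align*}
With Lemma \ref{l:near}, this yields
\begin{multline*}
\limsup_n\Big\{r_n^{-2}\int R_{u_n}q-(1+\theta)(\alpha_\theta\vee\alpha_*)\|k_n\|_2^2\Big\}\\
\le(1+\theta)\int B_\theta(z;v,v')+Q_2(v)+C\theta\sup_n\|v_n\|^2.
\end{multline*}
By \eqref{eq:usc}, the upper limit of the right-hand side as $\theta\to0$ is at most $Q(v)$. This proves (c), and the upper bound in (b).

\emph{Lower bound.} Let $v_n\to v$ strongly. It is enough to argue along a subsequence on which $\M k_n\to0$ almost everywhere. By the area formula, the points for which $T$ is not an endpoint are parametrized, up to null sets, by $x=f(t)+y$ with $y\in K_t$, and
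$$dx=L^{-1}j\,dt\,dy,\qquad j=L^2-\ip y{f''(t)}.$$
Here $j\ge0$ by minimality of $t$, and $j>0$ for almost every $y$.

Let $\beta=\ip y{v'(t)}-\ip{f'(t)}{v(t)}$. For almost every $(t,y)$, taking the parameter $t+r_n\beta/j$ in the definition of $R_{u_n}$ gives $\liminf r_n^{-2}R_{u_n}(x)\ge\beta^2/j$. Furthermore, the move of $x$ is short for large $n$. By Fatou's lemma, short moves contribute at least $Q_1(v)$ in the limit. Add $Q_{2,\theta}(v)$ and let $\theta\to0$. This gives the lower bound in (b), and then $Q(v)\le C\|v\|^2$ follows from (a). \qed

\medskip

Define
$$S(u)=L^2-\int|f'+u'|^2=-2\int\ip{f'}{u'}-\|u'\|_2^2,\qquad F(u)=\lambda\|u'\|_2^2+P\varrho_u.$$
By \eqref{eq:EL},
\begin{equation}\label{eq:pop}
\Delta(f+u)-\Delta(f)=\lambda S(u)+F(u).
\end{equation}

\begin{cor}\label{c:F}
If $v_n\to v$ in $\HH$, then $r_n^{-2}F(r_nv_n)\to H(v)$. Under (N1) and (N3), if $v_n\to v$ weakly, then
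$$\liminf_n\big\{r_n^{-2}F(r_nv_n)-c_0\|v_n-v\|^2\big\}\ge H(v).$$
\end{cor}

\begin{proof}
In both cases, by \eqref{eq:id} and Lemma \ref{l:first}, the change in squared distance divided by $r_n$ is bounded by $C\omega$ and tends to $-2\ip Y{v(T)}$ almost everywhere. Taylor's formula for $\Phi$ and dominated convergence give
$$r_n^{-2}P\varrho_{r_nv_n}=E\big[\psi|v(T)|^2+2\Phi''(|Y|^2)\ip Y{v(T)}^2\big]-r_n^{-2}\int R_{r_nv_n}q+o(1).$$
Since $\|v_n'\|_2^2=\|v'\|_2^2+\|v_n-v\|^2+o(1)$, Proposition \ref{p:exp} concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{t:clt}}\label{s:proof}

Let $\mathcal U$ be the set of $u\in\HH$ such that $S(u)\ge0$ and, in the closed case, $\int\ip u{f'}=0$. Then $\hat u_n=\hat f_n-f$ minimizes $u\mapsto\Delta_n(f+u)$ on $\mathcal U$. For $v\in\HH_0$, set
$$v^{[r]}=\frac{L\,(f+rv)}{\|f'+rv'\|_2}-f.$$
We have $v^{[r]}\in\mathcal U$, $S(v^{[r]})=0$, and $v^{[r]}/r\to v$ in $\HH$ as $r\to0$.

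\subsection{Step 1}

We establish quadratic growth, consistency, and a bound on the empirical remainder.

\begin{lem}\label{l:growth}
There is $c>0$ such that $\lambda S(u)+F(u)\ge c\|u\|^2$ for all small enough $u\in\mathcal U$, and $H(v)\ge c\|v\|^2$ on $\HH_0$.
\end{lem}

\begin{proof}
If the first claim fails, there are $u_n=r_nv_n\in\mathcal U$, with $r_n\to0$, $\|v_n\|=1$ and $v_n\to v$ weakly, such that $\limsup r_n^{-2}(\lambda S+F)(u_n)\le0$. By Corollary \ref{c:F}, $r_n^{-2}F(u_n)$ is bounded below. So $S(u_n)=O(r_n^2)$, which implies $v\in\HH_0$. The corollary now gives $H(v)+c_0\limsup\|v_n-v\|^2\le0$. By (N2), $v=0$ and $v_n\to0$ strongly, a contradiction. The second claim follows by applying the first to $v^{[r]}$.
\end{proof}

\begin{lem}\label{l:cons}
$\|\hat u_n\|\to0$ in probability.
\end{lem}

\begin{proof}
Since $EV(|X|)<\sup V$, there is $r$ such that $V(r)\,\mathbb P(|X|\le r)>EV(|X|)$. Comparison with the constant curve $0$ shows that $\hat f_n$ meets the ball $B(0,2r)$ with probability tending to $1$. The $L$-Lipschitz curves meeting this ball form a compact set for the uniform norm, on which $\Delta_n\to\Delta$ uniformly in probability. Uniqueness of $f$ gives $\|\hat u_n\|_\infty\to0$. Finally, $S(\hat u_n)\ge0$ and an integration by parts give
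$$\|\hat u_n'\|_2^2\le-2\int\ip{f'}{\hat u_n'}\le C\|\hat u_n\|_\infty.\qedhere$$
\end{proof}

Choose $a_n\to0$ such that $\sqrt n\,a_n\to\infty$ and $\mathbb P(\|\hat u_n\|\le a_n)\to1$.

\begin{lem}\label{l:emp}
In probability,
$$\eta_n:=\sup_{\|u\|\le a_n}\frac{|(P_n-P)\varrho_u|}{\|u\|^2+1/n}\to0.$$
\end{lem}

\begin{proof}
The unit ball of $\HH$ has $\epsilon$-entropy at most $C/\epsilon$ for the uniform norm \cite{BS}. By Lemma \ref{l:first}, the class $\{\varrho_u:\|u\|\le r\}$ has envelope $re_r$, and its bracketing entropy in $L^2(P)$ is at most $Cr\|\omega\|_{L^2(P)}/\epsilon$. The expected supremum of an empirical process is bounded by a constant times the integral of the square root of the bracketing entropy, up to the norm of the envelope \cite[Corollary 19.35]{vdV}. Hence
\begin{equation}\label{eq:max}
E\sup_{\|u\|\le r}\sqrt n\,|(P_n-P)\varrho_u|\le Cr\big(\|\omega\|_{L^2(P)}\|e_r\|_{L^2(P)}\big)^{1/2}.
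\end{equation}
Apply this with $r=2^kn^{-1/2}$, $k\ge0$, and sum over the dyadic shells. We get
$$E\eta_n\le C\sup_{r\le2a_n}\|e_r\|_{L^2(P)}^{1/2}\sum_{k\ge0}2^{-k},$$
which tends to $0$ by dominated convergence.
\end{proof}

\subsection{Step 2}

We now linearize the estimator. By \eqref{eq:pop},
\begin{equation}\label{eq:empid}
\Delta_n(f+u)-\Delta_n(f)=\lambda S(u)+F(u)-2n^{-1/2}G_n(u)+(P_n-P)\varrho_u.
\end{equation}
Consider first a deterministic sequence of samples along which $\|\hat u_n\|\le a_n$, $\eta_n\to0$, and $G_n$ converges in norm to a form $\Gamma$. The left-hand side of \eqref{eq:empid} is nonpositive at $\hat u_n$, so Lemma \ref{l:growth} gives
$$c\|\hat u_n\|^2\le\lambda S(\hat u_n)+F(\hat u_n)\le Cn^{-1/2}\|\hat u_n\|+\eta_n(\|\hat u_n\|^2+1/n).$$
Thus $v_n=\sqrt n\,\hat u_n$ is bounded. Pass to any subsequence with a weak limit $v$. As in Lemma \ref{l:growth}, $nS(\hat u_n)$ is bounded and $v\in\HH_0$.

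Let $z=H^{-1}\Gamma$. Compare the values of \eqref{eq:empid} at $\hat u_n$ and at $z^{[1/\sqrt n]}$. Corollary \ref{c:F} yields
$$\limsup_n\big\{\lambda nS(\hat u_n)+c_0\|v_n-v\|^2\big\}+H(v)-2\Gamma(v)\le H(z)-2\Gamma(z).$$
Since $z$ is the unique minimizer of $H-2\Gamma$ on $\HH_0$, we conclude that $v=z$, that $v_n\to z$ strongly, and that $nS(\hat u_n)\to0$. Consequently,
\begin{equation}\label{eq:lin}
\|\sqrt n\,\hat u_n-H^{-1}G_n\|+\big|n(\Delta(\hat f_n)-\Delta(f))-H(H^{-1}G_n)\big|\to0.
\end{equation}

The convergence \eqref{eq:lin} also holds in probability. Otherwise, by tightness of $(G_n)$ and Lemmas \ref{l:cons} and \ref{l:emp}, we could select a deterministic sequence of samples of the above kind along which it fails. This proves (i) and the second part of (ii).

\subsection{Step 3}

It remains to treat the Hausdorff distance and the bootstrap.

\begin{lem}\label{l:haus}
Uniformly for $v,\tilde v$ in a bounded subset of $\HH$, as $r\to0$,
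$$d_H(\Im(f+rv),\Im(f+r\tilde v))=rN(v-\tilde v)+o(r).$$
\end{lem}

\begin{proof}
Let $a=v-\tilde v$. As $f^{-1}$ is Lipschitz, the point of the second curve nearest to $(f+rv)(t)$ has a parameter $t+r\xi$ with $\xi$ bounded. The difference of the two points is $r(a(t)-\xi f'(t))+o(r)$, uniformly. Away from the ends, minimizing over $\xi$ gives $|a^\perp(t)|$. Within $O(r)$ of an end, the minimum lies between $|a^\perp(t)|$ and $|a(t)|$. At $t=0$ only $\xi\ge0$ is allowed, so the minimum equals $|a(0)|$ for one of the two orderings of the curves. The same holds at $t=1$.
\end{proof}

This completes (ii). For (iii), let $P_n^*$ be the bootstrap empirical measure, and define $G_n^*$ like $G_n$, with $P_n^*-P_n$ in place of $P_n-P$. Given the data, $G_n^*$ converges in distribution to $G$, in probability \cite{GZ}.

Lemma \ref{l:cons} holds for $f_n^*$ with the same proof. Inequality \eqref{eq:max} holds conditionally for $P_n^*-P_n$, with norms in $L^2(P_n)$. Taking expectations shows that Lemma \ref{l:emp} holds for $P_n^*-P$. Step 2 therefore gives $\sqrt n(f_n^*-f)=H^{-1}(G_n+G_n^*)+o_P(1)$, and by Lemma \ref{l:haus},
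$$\sqrt n\,d_H(\Im f_n^*,\Im\hat f_n)=N(H^{-1}G_n^*)+o_P(1).$$
The bootstrap statistic thus has the conditional limit law $N(Z)$. Assertion (iii) follows provided that this law has no atom \cite[Lemma 23.3]{vdV}.

A continuous seminorm of a centered Gaussian vector in a separable Hilbert space has no atom unless it vanishes almost surely \cite{Ts}. Suppose that $N(Z)=0$ almost surely. The forms $G_n$, and hence $G$, vanish on the subspace $\{N=0\}$. So $H(Z)=G(Z)=0$, and $G$ vanishes on $\HH_0$. But a constant $v\ne0$ belongs to $\HH_0$, and by \eqref{eq:EL}, $\operatorname{Var}G(v)=E[\psi^2\ip Yv^2]$. This is positive for some $v$, since $Y\ne0$ almost surely. This contradiction ends the proof of Theorem \ref{t:clt}. \qed

\appendix
\section{Appendix}

Here $V(r)=r^2$, and curves are parametrized by arc length unless stated otherwise. The multiplier in \eqref{eq:EL} then becomes $\mu=\lambda L$.

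\subsection{Proof of Theorem \ref{t:models}(a)}

Assumption (A1) is clear. Let $\ell=\Len(g)$. We study the minimizers, among closed curves, of
$$J(\gamma)=\Delta(\gamma)+2\mu\Len(\gamma),\qquad\mu\in[\mu_1,\mu_0].$$
They exist by the Arzel\`a--Ascoli theorem. We take $\mu_0$ small, then $\mu_1\in(0,\mu_0)$ arbitrary, and then $\sigma\le\mu_1$ small depending on $\mu_1$. The symbol $o(1)$ refers to $\mu_0\to0$, and constants do not depend on $\mu$, $\mu_1$ or $\sigma$ unless indicated. Let $f$ be any minimizer, $L$ its length and $\tau=f'$.

\medskip
\emph{Distance to $g$.} We have $J(f)\le J(g)\le C\sigma^2+2\mu\ell$. Hence any uniform limit of constant-speed minimizers as $\mu_0\to0$ has length at most $\ell$ and covers $\Im g$. As in \cite{DF19}, its image equals $\Im g$. It winds once around $g$, since a covering of degree $0$ has length at least $2\ell$. After choosing the orientation, we may thus write
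$$f(t)=g(s(t))+\nu(t),\qquad\nu\perp g'(s),\qquad\|\nu\|_\infty=o(1),$$
where $s$ has degree one. Let $\chi=|\tau-g'(s)|$. Then $s'=1-\chi^2/2+O(|\nu|)$, so
\begin{equation}\label{eq:calib}
\ell\le L-\frac12\int\chi^2+C\int|\nu|.
\end{equation}

Let $k(s)=d(g(s),\Im f)$, so that $\int k^2\le C(\Delta(f)+\sigma^2)$. The complement of $O=\{\M\chi\le1/4\}$ has measure at most $C\int\chi^2$. For $t\in O$ and every $t'$, the lift of $s$ satisfies $|s(t')-s(t)|\ge|t'-t|/2$. Taking $f(t')$ nearest to $g(s(t))$ gives $|\nu(t)|\le Ck(s(t))$ on $O$. Therefore
$$\int|\nu|\le C(\Delta(f)+\sigma^2)^{1/2}+o(1)\int\chi^2.$$
With \eqref{eq:calib} and $J(f)\le J(g)$, we obtain
$$\Delta(f)+\frac\mu2\int\chi^2\le C\sigma^2+C\mu(\Delta(f)+\sigma^2)^{1/2}.$$
Hence $\Delta(f)\le C\mu^2$, $\int\chi^2\le C\mu$ and $|L-\ell|\le C\mu$. Since $k$ and $|\nu|$ are $1$-Lipschitz, both are bounded by $\delta:=C\mu^{2/3}$. What matters below is that $\delta^2=o(\mu)$.

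\medskip
\emph{Regularity.} Split $P=P^{(1)}+P^{(2)}$ according to whether $\sigma|\e|\le\delta$ or not. Under $P^{(1)}$, we have $|Y|\le2\delta$. The density of $P^{(2)}$ is at most $\epsilon_\sigma\omega^{-d-3}$, where $\epsilon_\sigma\to0$ as $\sigma\to0$, uniformly for $\mu\in[\mu_1,\mu_0]$.

The curve $f$ also minimizes $\gamma\mapsto E|X-\gamma(T)|^2+2\mu\Len(\gamma)$, so $\mu\,d\tau=-E[Y;T\in dt]$. Thus the total variation $\Theta(I)$ of $d\tau$ on a closed arc $I$ satisfies
\begin{equation}\label{eq:turn}
\mu\Theta(I)\le E[|Y|;T\in I].
\end{equation}
If $|I|=\mu^{1/2}$, then $P^{(1)}(T\in I)\le C\mu^{1/2}$, whence $\Theta(I)=o(1)$. The mean of $\chi^2$ on $I$ is also $o(1)$. So $\|\chi\|_\infty=o(1)$ and $s'=1+o(1)$. In particular, $f$ is injective and $f^{-1}$ is $C$-Lipschitz.

Now let $I\ni t_0$ be a shorter arc. If $T(x)\in I$, then $\ip Y{\tau(T+)}\le0\le\ip Y{\tau(T-)}$, which gives
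$$|\ip{x-f(t_0)}{\tau(t_0+)}|\le|I|+|Y|\Theta(I).$$
Near $f(t_0)$, the curve $g$ crosses this slab transversally. Conditioning on $\e$, we get $P^{(1)}(T\in I)\le C(|I|+\delta\Theta(I))$. The contribution of $P^{(2)}$ to \eqref{eq:turn} is at most $C\epsilon_\sigma(|I|+\Theta(I))$. Hence
$$\mu\Theta(I)\le C\delta|I|+C\delta^2\Theta(I).$$
So $\tau$ is $\kappa$-Lipschitz with $\kappa=C\delta/\mu$, and $T$ has a bounded density under $P^{(1)}$. Note that $\delta\kappa=o(1)$ and $\mu\kappa^2=o(1)$.

\medskip
\emph{Growth.} Let $u$ be a Lipschitz field normal to $f$, with $\|u\|_\infty\le2\delta$ and $\|u'\|_\infty\le1/2$. By \eqref{eq:id} and the first-order condition,
$$J(f+u)-J(f)=E|u(T)|^2+2\mu\int\big(|\tau+u'|-1-\ip\tau{u'}\big)-ER_u.$$
We bound the three terms in turn. Under $P^{(1)}$, $T$ is within $C\delta$ of $s^{-1}(U)$, whose density is bounded above and below. The maximal inequality gives $E|u(T)|^2\ge c\|u\|_2^2-C\delta^2\|u'\|_2^2$.

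Since $\ip\tau{u'}=-\ip{\tau'}u$, the integrand in the second term is at least $(|u'|^2-\kappa^2|u|^2)/3$.

For the third term, if $|Y|\le2\delta$, then $D(x,t)-D(x,T)\ge c|t-T|^2$. As $u(t)\perp\tau(t)$,
$$W_u(x,t)-W_u(x,T)\le C\delta|t-T|\,\M u'(T)+C\delta\kappa|t-T|^2.$$
Hence $R_u\le C\delta^2\M u'(T)^2$, and $P^{(1)}R_u\le C\delta^2\|u'\|_2^2$. By Proposition \ref{p:exp}(a), whose proof uses only the regularity and injectivity of $f$, we have $P^{(2)}R_u\le C(\mu_1)\epsilon_\sigma\|u\|^2$. Altogether,
\begin{equation}\label{eq:star}
J(f+u)-J(f)\ge c\|u\|_2^2+c\mu\|u'\|_2^2.
\end{equation}

\medskip
\emph{Uniqueness.} Any other minimizer, oriented like $g$, satisfies the same estimates. It lies within $2\delta$ of $f$, which is $o(1)$ times the reach of $f$, and its tangent differs from that of $f$ by $o(1)$. It can therefore be written $f+u$ with $u$ as above, and \eqref{eq:star} forces $u=0$. The unique minimizer of $J$ is also the unique principal curve for its own length. This proves (A2).

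\medskip
\emph{Non-degeneracy.} On $f(t)+K_t$, the density of $P^{(1)}$ vanishes for $|y|>2\delta$. Let $p_\tau$ be the density of $\ip{\sigma\e}{\tau(t)}$. The integral of the density of $P^{(1)}$ over $f(t)+K_t$ is at most
$$E\big[p_\tau(\ip{f(t)-g(U)}{\tau(t)});\ |g(U)-f(t)|\le3\delta\big]\le C,$$
by transversality. So $\int_{K_t}|y|^2p(f(t)+y)\,dy\le C\delta^2+C\epsilon_\sigma<\mu$, which is (N1). Condition (N3) is empty.

For (N2), return to the parameter set $\R/\mathbb Z$, and let $v$ be smooth. By Corollary \ref{c:F} and the expansion of the length,
$$r^{-2}(J(f+rv)-J(f))\to H(v)-\lambda\int\ip\tau{v'}^2.$$
For small $r$, the curve $f+rv$ is a reparametrization of a normal graph $f+u_r$, with $u_r/r\to v^\perp$ uniformly and $\|u_r'\|_\infty\to0$. By \eqref{eq:star} and density,
$$H(v)\ge c\|v^\perp\|_2^2+\lambda\int\ip\tau{v'}^2,\qquad v\in\HH.$$
If the right-hand side vanishes, then $v=a\tau$ with $a$ constant. For $v\in\HH_0$, this forces $a=0$.

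\medskip
\emph{Range of lengths.} By uniqueness and compactness, the length $L(\mu)$ is continuous in $\mu$. Comparing $f$ with a homothetic copy of $g$ of ratio $1-c'\mu$, for small $c'$, gives $L(\mu)\le\ell-c\mu$. We also have $L(\mu)\ge\ell-C\mu$. So every $L\in[\ell-c\mu_0,\ell-C\mu_1]$ is attained, and $d_H(\Im f,\Im g)\le\delta\le C(\ell-L)^{2/3}$. As $\mu_1$ is arbitrary, the result holds with $L_0=\ell-c\mu_0$. \qed

\subsection{Proof of Theorem \ref{t:models}(b)}

Write $X=(X^{(1)},\sigma X')$ and $u=(u_1,u_\perp)$, and keep the notation $b,\varphi,m,\mu$ of Section \ref{s:main}. The segment $f(z)=(z,0)$, $|z|\le b$, satisfies \eqref{eq:EL} with multiplier $\mu$. The set $\Sigma$ is empty, and
$$H(v)=\int_{-b}^b\Big(\mu|v_1'|^2+(\mu-\sigma^2\varphi)|v_\perp'|^2+\varphi|v_\perp|^2\Big)+m\big(|v(-b)|^2+|v(b)|^2\big).$$
So (N1) and (N2) hold when $\sigma^2\varphi(0)<\mu$.

If $a_1\ge-1/2$, integration over $X^{(1)}$ gives $h(a)\le C\sigma^2|a|^2$. Otherwise, since $4(1+a_1)_-\le a_1^2$,
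$$h(a)\le2\mu(1+a_1)_-+C\sigma|a|\le(\mu/2+C\sigma)|a|^2.$$
This gives (N3) for small $\sigma$.

It remains to show that $f$ is the unique principal curve. For $\sigma=0$, this follows by projecting on the first axis. Let $\gamma=f+u$ be a principal curve for $\sigma>0$, with constant speed on $[-b,b]$ and suitably oriented. As in Lemma \ref{l:cons}, $\|u\|=o(1)$, where $o(1)$ now refers to $\sigma\to0$. We have $|T_u-T|^2\le C\omega(X)\|u\|$. By differentiating $|X-\gamma(z)|^2$, we see that $R_u$ is at most the integral, over $z$ between $T$ and $T_u$, of
$$2\Big(\operatorname{sgn}(z-X^{(1)})\big[(X^{(1)}-z)(1+u_1')+\beta\big]\Big)_+,\qquad\beta=\ip{\sigma X'-u_\perp}{u_\perp'}-u_1(1+u_1').$$
Fix a small $\theta$. Where $|u'(z)|\le\theta$, integration over $X^{(1)}$ bounds the expected contribution of $z$ by
$$\frac{E[(\varphi(z)+C|\beta|)\beta^2]}{1+u_1'}\le(\varphi(z)+C\theta)u_1^2+o(1)|u'|^2.$$
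Where $|u'(z)|>\theta$, the contribution is at most
$$2(1+u_1')_-E\big[|X^{(1)}-z|;\ |T-z|^2\le C\omega(X)\|u\|\big]+2E|\beta|\le(\mu/2+o(1))|u'|^2,$$
because the first expectation is at most $\mu+o(1)$, uniformly in $z$. By \eqref{eq:pop},
$$0\ge\Delta(\gamma)-\Delta(f)\ge\mu\|u'\|_2^2+E|u(T)|^2-ER_u\ge\frac\mu3\|u'\|_2^2+m|u(b)|^2-C\theta\|u\|_2^2.$$
For small $\theta$, the Poincar\'e inequality gives $u=0$. \qed

\end{document}
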